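\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Dn}{\mathbf{D}_n}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lrho}{\underline{\rho}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Which Kernels Make Support Vector Machines\\
       Asymptotically Normal at the Berry--Esseen Rate?}
\author{Claude}
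\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Support vector machines with a smooth loss function are asymptotically
normal in their reproducing kernel Hilbert space. Hable proved this for
kernels on $\R^d$ which are $m$ times continuously differentiable with
$m>d/2$. The limit theorem does not need this assumption, but it is
shown here that the assumption marks an exact threshold for the speed of
convergence. The Wasserstein distance to the Gaussian limit is of order
$n^{-1/2}$ for every distribution if and only if the Kolmogorov widths
$w_j$ of the set of feature vectors are square summable. This holds for
all $m$ times continuously differentiable kernels if and only if
$m>d/2$; it can fail for $m=d/2$. For an arbitrary continuous kernel,
the distance is at most a constant times
$(n^{-1}\sum_{j<n}w_j^2)^{1/2}$. This bound is sharp up to a constant if
the widths decay like a power, and up to a factor $\sqrt{\ln\ln n}$ in
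general. The proof rests on a central limit theorem for bounded random
vectors in a Hilbert space which involves no dimension, no condition on
the covariance, and no logarithmic factor.
\end{abstract}

\section{Introduction}

In classification and regression, a predictor $f:\X\to\R$ has to be
learned from a sample $\Dn=((X_1,Y_1),\dots,(X_n,Y_n))$ with unknown
distribution $P$. A support vector machine (SVM), in the wide sense of
\citet{sc2008}, takes the minimizer $f_{\Dn,\lambda_0}$ of
$$\frac1n\sum_{i=1}^nL\big(X_i,Y_i,f(X_i)\big)+\lambda_0\|f\|_H^2$$
over the reproducing kernel Hilbert space (RKHS) $H$ of a kernel $k$.
Let $f_{P,\lambda_0}$ be its population counterpart. For smooth convex
losses $L$, \citet{hable2012a} proved that
\begin{equation}\label{eq-clt}
  \HH_n:=\sqrt n\big(f_{\Dn,\lambda_0}-f_{P,\lambda_0}\big)
  \;\leadsto\;\HH_P\qquad\text{in }H,
\end{equation}
where $\HH_P$ is Gaussian. Confidence sets \citep{hable2012b} and the
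consistency of the bootstrap \citep{ch2013} build on this result.

Hable's theorem requires that $\X\subset\R^d$ and that $k$ be $m$ times
continuously differentiable with $m>d/2$. The requirement enters through
an entropy integral and looks like an artifact of the proof. Indeed, a
direct argument in $H$, of the kind used by \citet{vs2026}, avoids
entropy integrals, and under the assumptions below (\ref{eq-clt}) holds
for every continuous kernel. This article asks whether \emph{anything
happens to the SVM at $m=d/2$}.

The answer is that $m>d/2$ is precisely the differentiability which
guarantees that (\ref{eq-clt}) takes place as fast as in a parametric
model. Let $w_j$ be the accuracy with which all feature vectors
$k(\cdot,x)$, $x\in\X$, can be approximated from one $j$-dimensional
subspace of $H$. It will be shown that the Wasserstein distance between
the two sides of (\ref{eq-clt}) is $O(n^{-1/2})$ for every $P$ if and
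only if
\begin{equation}\label{eq-summable}
  \sum_{j\ge0}w_j^2<\infty .
\end{equation}
Condition (\ref{eq-summable}) holds whenever $m>d/2$, and a kernel which
violates it will be constructed for $m=d/2$.

The main task is a Gaussian approximation of sums of independent vectors
in $H$. On the real line, the Wasserstein rate $n^{-1/2}$ is classical;
see \citet{rio2009}. For vectors of norm at most one in $\R^D$,
\citet{zhai2018} obtained the order $\sqrt{D/n}\,\ln n$, which
\citet{emz2020} improved to $\sqrt{D\ln(n)/n}$. Bounds without a
logarithm are given by \citet{bonis2020,bonis2024} for the identity
covariance. However, if $w_j\asymp j^{-\alpha}$, then combining even the
order $\sqrt{D/n}$ with a truncation error $w_D$ only yields
$n^{-\alpha/(2\alpha+1)}$, which misses $n^{-1/2}$ for every $\alpha$.
For kernel ridge regression, \citet{sv2023} construct couplings in $H$
and come within logarithmic factors of $n^{-1/2}$ when the spectrum
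decays exponentially. \citet{fang2026} prove fourth-moment bounds, among
them a dimension-free one of order $n^{-1/4}$, and \citet{ruan2026}
treats coordinate-wise distances. A second line of work uses dyadic
couplings of the Hungarian type. Under conditions on the density,
\citet{cy2024} obtain $n^{-1/\max\{d,2\}}$, up to logarithms, for
Lipschitz classes. They point out that piecewise constant approximation
appears to be an obstacle to the rate $n^{-1/2}$ for $d\ge3$. The
preprint \citet{barrier2026} computes the mean square error of the
dyadic coupling over an RKHS ball and applies it to smoothness classes.

A criterion such as (\ref{eq-summable}) requires an upper bound which
loses no logarithm, and a lower bound in which the contributions of all
scales add up. Both are proved here, for arbitrary continuous kernels
and without assumptions on $P$.

Section \ref{sec-svm} introduces the setting. The results are stated in
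Section \ref{sec-main}, and Section \ref{sec-sketch} explains the
argument and its sources. Section \ref{sec-conclusions} concludes.
Complete proofs are given in the appendix.

\section{Support Vector Machines}\label{sec-svm}

Let $\X$ be a compact metric space and $\Y\subset\R$ a closed set. Let
$k\ne0$ be a continuous kernel on $\X$ with RKHS $H$ and feature map
$\Phi(x)=k(\cdot,x)$, and put $\kappa=\max_x\|\Phi(x)\|_H$. Fix
$\lambda_0>0$. The loss $L:\X\times\Y\times\R\to[0,\infty)$ is
continuous, and it is convex and twice differentiable in its last
argument, with derivatives $L'$ and $L''$. The first of the following
conditions is assumed throughout. The second one excludes trivial losses
and is only used for lower bounds.
\begin{itemize}
\item[(L1)] For every $a>0$ there is a constant $b_a$ such that, for all
  $(x,y)$ and all $t,t'\in[-a,a]$,
  $$|L'(x,y,t)|\le b_a,\quad L''(x,y,t)\le b_a,\quad
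    |L''(x,y,t)-L''(x,y,t')|\le b_a|t-t'| .$$
\item[(L2)] $L(x,y,t)=L(y,t)$ does not depend on $x$, and there are
  $y_-,y_+\in\Y$ with $L'(y_-,0)<0<L'(y_+,0)$.
\end{itemize}

For a probability measure $Q$ on $\X\times\Y$ and $\lambda>0$, the
\emph{SVM} $f_{Q,\lambda}$ is the unique minimizer in $H$ of
\begin{equation}\label{eq-objective}
  f\mapsto\int\big[L(x,y,f(x))-L(x,y,0)\big]\,dQ+\lambda\|f\|_H^2 .
\end{equation}
Because $L(x,y,0)$ is subtracted, no moment condition is needed. The
empirical SVM $f_{\Dn,\lambda}$ belongs to the empirical measure of an
i.i.d.\ sample $\Dn$ from $P$; for its measurability see
\citet[Lemma 6.23]{sc2008}. Write $L'_f(x,y)=L'(x,y,f(x))$, define
$L''_f$ likewise, and put, for $f=f_{P,\lambda_0}$,
\begin{equation}\label{eq-K}
  \xi_i=L'_f(X_i,Y_i)\Phi(X_i),\qquad
  K_P=2\lambda_0I+\int L''_f\,\Phi\otimes\Phi\,dP .
\end{equation}
The limit in (\ref{eq-clt}) is $\HH_P=-K_P^{-1}G$, where $G$ is centered
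Gaussian with the covariance of $\xi_1$.

For random elements $U,V$ of a separable Hilbert space, $W_p(U,V)$ is
the infimum of $(\E\|U-V\|^p)^{1/p}$ over all couplings of their laws.
The \emph{Kolmogorov widths} of a bounded subset $A$ are
$$w_j(A)=\inf_{\dim E\le j}\ \sup_{v\in A}\ \dist(v,E),
  \qquad j=0,1,2,\dots,$$
where $E$ runs through linear subspaces. We write $w_j=w_j(\Phi(\X))$.
Thus $w_0=\kappa$, and $w_j\downarrow0$ by compactness.

\section{The Rate of the Normal Approximation}

\subsection{Main Results}\label{sec-main}

The first theorem identifies the kernels with the Berry--Esseen rate
$n^{-1/2}$. If this rate fails, then it fails for one fixed
distribution, along every subsequence, and for every choice of the
approximating Gaussian laws.

\begin{theorem}\label{thm-char}
Assume (L1) and (L2). The following statements are equivalent.
\begin{itemize}
\item[(i)] $\sum_{j\ge0}w_j^2<\infty$.
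\item[(ii)] There is a constant $C$ such that
  $W_2(\HH_n,\HH_P)\le Cn^{-1/2}$ for all $P$ and all $n\in\N$.
\item[(iii)] For every $P$, there are Gaussian random elements $\GG_n$
  of $H$ such that $\liminf_n\sqrt n\,W_1(\HH_n,\GG_n)<\infty$.
\end{itemize}
\end{theorem}

The second theorem answers the question of the introduction. As in
\citet[Definition 4.35]{sc2008}, a kernel on $\R^d$ is called $m$ times
continuously differentiable if
$\partial_x^\alpha\partial_{x'}^\alpha k$ exists and is continuous for
all $|\alpha|\le m$.

\begin{theorem}\label{thm-smooth}
Assume (L1) and (L2), and let $m,d\ge1$ be integers. If $m>d/2$, then
(i)--(iii) hold for every $m$ times continuously differentiable kernel
on $\R^d$, restricted to any compact set $\X$. If $m\le d/2$, then there
is such a kernel for which (i)--(iii) fail on $\X=[0,1]^d$.
\end{theorem}

The third theorem gives the rate for all kernels. Define
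$$\rho_n^2=\frac1n\sum_{j=0}^{n-1}w_j^2,\qquad
  \lrho_n^2=\frac1n\Big(w_0^2+\max_{1\le J\le n}\
            \sum_{J\le j\le2\sqrt{Jn}}w_j^2\Big).$$

\begin{theorem}\label{thm-rate}
Under (L1), there is a constant $C$, depending only on $L$, $\lambda_0$
and $\kappa$, such that
\begin{equation}\label{eq-upper}
  \sup_PW_2(\HH_n,\HH_P)\le C\rho_n\qquad\forall\,n\in\N .
\end{equation}
If (L2) holds as well, then there is a constant $c>0$ such that
\begin{equation}\label{eq-lower}
  \sup_PW_1(\HH_n,\HH_P)\ \ge\ c\,\lrho_n\ \ge\
  c\max\Big\{\frac{w_n}{\sqrt2}\,,\,
             \frac{\rho_n}{\sqrt{\log_2\log_2(4n)}}\Big\}
  \qquad\forall\,n\in\N .
\end{equation}
\end{theorem}

The two bounds have the same order if (i) holds. They also have the same
order if $w_j\asymp j^{-\alpha}(\ln j)^\beta$: for $\alpha<1/2$ one has
$\rho_n\asymp w_n$, and for $\alpha=1/2$ one takes $J=1$ in $\lrho_n$.

Condition (L1) is stronger than the conditions on the loss in
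\citet{hable2012a}. Both (L1) and (L2) hold for classification with the
logistic loss, the least-squares loss, or the slightly mollified hinge
loss of that article. They hold for least-squares regression with
$\Y=[-M,M]$, and for the mollified epsilon-insensitive loss with
$\Y=\R$. Least squares with unbounded $\Y$ is not covered.

\begin{example}[Mat\'ern kernels]\label{ex-matern}
Let $\X$ be a closed ball in $\R^d$ and $k$ a Mat\'ern kernel of order
$\nu>0$, so that $H$ is the Sobolev space of order $\nu+d/2$. By the
reproducing property, the $w_j$ are the approximation numbers of the
embedding $H\to\mathcal C(\X)$. These are of exact order $j^{-\nu/d}$
\citep[\S\,3.3.4]{et1996}. Hence, for $p\in[1,2]$ and $n\ge2$,
$$\sup_PW_p(\HH_n,\HH_P)\asymp
  \begin{cases}
    n^{-1/2}&\text{if }\nu>d/2,\\
    n^{-1/2}\sqrt{\ln n}&\text{if }\nu=d/2,\\
    n^{-\nu/d}&\text{if }\nu<d/2 .
  \end{cases}$$
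The Laplace kernel $e^{-|x-x'|}$ on an interval is a borderline case.
\end{example}

\begin{remark}[Random regularization parameters]
Let $\lambda_{\Dn}\ge\lambda_0/2$ be chosen from the data. By Lemma
\ref{lem-linear}, using $f_{\Dn,\lambda_{\Dn}}$ in $\HH_n$ adds at most
$C\sqrt n\,(\E|\lambda_{\Dn}-\lambda_0|^2)^{1/2}$ to (\ref{eq-upper}).
So the rate is preserved by any selection rule with values in
$[\lambda_0,\lambda_0+\rho_n/\sqrt n\,]$.
\end{remark}

\subsection{Supplements and Sketch of the Proof}\label{sec-sketch}

Up to an error of order $n^{-1/2}$, the variable $\HH_n$ is the image of
a normalized sum of the $\xi_i$ under the isomorphism $-K_P^{-1}$. The
upper bound therefore comes down to the following result.

\begin{theorem}\label{thm-sums}
There is an absolute constant $C$ with the following property. Let
$\xi_1,\xi_2,\dots$ be i.i.d.\ with values in a bounded subset $A$ of a
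separable Hilbert space, and let $G$ be centered Gaussian with the
covariance of $\xi_1$. Then, for every $n\in\N$,
$$W_2\Big(\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-\E\xi_i)\,,\,G\Big)^2
  \le\frac Cn\sum_{j=0}^{n-1}w_j(A)^2 .$$
\end{theorem}

\begin{remark}[Widths cannot be replaced by ellipsoids]
For an ellipsoid, $\sum_jw_j^2$ is the sum of the squared semi-axes. One
might therefore expect that it suffices to enclose $A$ in an ellipsoid.
This loses too much. For the kernel $\min\{x,x'\}$ on $[0,1]$, one has
$\sum_{j<n}w_j^2\asymp\ln n$. On the other hand, by (\ref{eq-singular})
below, the $i$-th eigenvalue of
$\Sigma=n^{-1}\sum_{l\le n}\Phi(l/n)\otimes\Phi(l/n)$ is at least
$(\pi i)^{-2}$ for $i\le n$. If the ellipsoid
$\{\la v,T^{-1}v\ra\le1\}$ contains these $n$ feature vectors, then
$\tr(T^{-1}\Sigma)\le1$, and the Cauchy--Schwarz inequality gives
$\tr T\ge(\tr\Sigma^{1/2})^2\ge(\ln n)^2/\pi^2$.
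\end{remark}

Theorem \ref{thm-sums} is proved in four steps.
\begin{enumerate}
\item $W_2^2$ is bounded by the integral, over all noise levels $\tau$,
  of the relative entropy after adding Gaussian noise of variance
  $\tau$.
\item For a sum of fixed vectors with random signs, this entropy is
  computed one summand at a time. If the summands are ordered by their
  leverage, each one costs only the \emph{third} power of its
  signal-to-noise ratio. A second power would make the resulting bound
  diverge logarithmically.
\item A determinant estimate bounds the total cost by the widths. The
  same estimate controls the fluctuation of the empirical covariance.
\item A general sum of $n$ terms is distributed as a sum with random
  signs plus one half of a sum of $2n$ terms. This gives a contracting
  recursion.
\end{enumerate}
For the lower bound, points of $\X$ are selected greedily and receive
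decreasing masses. Their labels are chosen so that the sum is skewed in
most of the associated Gram--Schmidt directions at once. These
directions are orthogonal, so the one-dimensional errors add up. The
kernel for $m=d/2$ is built from logarithmic cut-off functions, which
are packed into the unit cube on many widely separated scales.

Several ingredients are borrowed. Step 1 uses the coupling by a common
innovation process \citep{lehec2013,emz2020} and the mismatched
estimation formula of \citet{verdu2010}. Step 2 is a bound for a
binary-input channel with non-Gaussian noise, a problem studied by
\citet{shamai1992}. Step 3 refines the elliptical potential argument of
bandit theory \citep{srinivas2010,abbasi2011} and uses a comparison of
the Bures distance with its $\chi^2$-version \citep[cf.][]{bow2019}.
Extracting a Bernoulli part, as in Step 4, is a classical device for
local limit theorems \citep{mcdonald1979}. The greedy points are those
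of \citet{binev2011}, and the role of skewness on the real line is known
from \citet{rio2011}.

\section{Conclusions}\label{sec-conclusions}

For a smooth loss, every continuous kernel leads to an asymptotically
normal SVM, but the quality of the normal approximation in $H$ depends
on the kernel. It is the same as in a parametric model exactly when the
widths of the feature vectors are square summable. In terms of
differentiability, the dividing line is the condition $m>d/2$ from the
original limit theorem, including its strict inequality.

Two matters are not settled. For general width sequences, a factor
$\sqrt{\ln\ln n}$ remains between (\ref{eq-upper}) and (\ref{eq-lower});
this does not affect Theorems \ref{thm-char} and \ref{thm-smooth}.
Moreover, $\lambda_0$ is fixed, and the dependence of the constants on
$\lambda_0$ has not been optimized.

\section{Appendix: Proof of the Main Results}

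The letters $c$ and $C$ denote positive constants which may change from
line to line. In Subsections \ref{sub-det} and \ref{sub-sums} they are
absolute. They never depend on $n$ or $P$.

\subsection{Preparations}

The widths of a set depend only on the inner products of its elements.
They are unchanged by passing to the closed absolutely convex hull, and
they are not increased by an orthogonal projection. If
$v_1,\dots,v_q\in A$ and $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of
$\sum_lv_l\otimes v_l$, then
\begin{equation}\label{eq-tail}
  \sum_{i>j}\mu_i=\min_{\dim E\le j}\sum_{l=1}^q\dist(v_l,E)^2
  \le q\,w_j(A)^2 .
\end{equation}

The gradient of (\ref{eq-objective}) is
$\Psi_{Q,\lambda}(f)=2\lambda f+\int L'_f\Phi\,dQ$. It vanishes at
$f_{Q,\lambda}$, and strong convexity gives
\begin{equation}\label{eq-monotone}
  \|f-f_{Q,\lambda}\|_H\le\|\Psi_{Q,\lambda}(f)\|_H/(2\lambda)
  \qquad\forall\,f\in H .
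\end{equation}
Taking $f=0$ shows that
$\|f_{Q,\lambda_0}\|_H\le\kappa b_1/(2\lambda_0)$ for all $Q$. Hence
$\|f_{Q,\lambda_0}\|_\infty\le a:=\kappa^2b_1/(2\lambda_0)$. Put
$b=b_a$. Then
\begin{equation}\label{eq-Kbounds}
  2\lambda_0I\le K_P\le(2\lambda_0+b\kappa^2)I .
\end{equation}

\begin{lemma}\label{lem-linear}
Let $S_n=\sum_{i\le n}(\xi_i-\E\xi_i)$ with $\xi_i$ as in (\ref{eq-K}).
There is a constant $C=C(L,\lambda_0,\kappa)$ such that
$$\E\big\|\sqrt n\,\HH_n+K_P^{-1}S_n\big\|_H^2\le C$$
for all $n$ and $P$, and such that
$\|f_{Q,\lambda}-f_{Q,\lambda_0}\|_H\le C|\lambda-\lambda_0|$ for all
$Q$ and $\lambda\ge\lambda_0/2$.
\end{lemma}

\begin{proof}
Let $P_n$ be the empirical measure, $f=f_{P,\lambda_0}$ and
$h=f_{\Dn,\lambda_0}-f$. Since $\Psi_{P_n,\lambda_0}(f)=S_n/n$,
inequality (\ref{eq-monotone}) gives
$\|h\|_H\le\|S_n\|_H/(2\lambda_0n)$. Put
$\hat K=2\lambda_0I+\int L''_f\,\Phi\otimes\Phi\,dP_n$. By Taylor's
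formula and (L1),
$$0=\Psi_{P_n,\lambda_0}(f+h)=S_n/n+\hat Kh+r,
  \qquad\|r\|_H\le b\kappa^3\|h\|_H^2 .$$
Therefore
$$nh+K_P^{-1}S_n=-nK_P^{-1}\big((\hat K-K_P)h+r\big).$$
A mean of $n$ independent centered elements of a Hilbert space with
norms at most $B$ has fourth moment at most $3B^4/n^2$. Applied in $H$
and in the space of Hilbert--Schmidt operators, this gives
$\E\|h\|_H^4\le C/n^2$ and $\E\|\hat K-K_P\|^4\le C/n^2$. The first
claim follows from the Cauchy--Schwarz inequality. The second one is
(\ref{eq-monotone}) for $f=f_{Q,\lambda_0}$, because
$\Psi_{Q,\lambda}(f_{Q,\lambda_0})
=2(\lambda-\lambda_0)f_{Q,\lambda_0}$.
\end{proof}

\subsection{Widths and Determinants}\label{sub-det}

Until the proof of Theorem \ref{thm-sums}, $A$ is a bounded subset of
$\R^D$, and
$$\omega^2=\sum_{j\ge0}w_j(A)^2 .$$
For $r\ge0$ and $u>0$, put
$$\beta_r=w_{2^r-1}(A)^2,\qquad
  \Lambda(u)=\sum_{r:\,\beta_r>u/4}2^r\ln(1+8\beta_r/u).$$
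Since the widths decrease, $\sum_r2^r\beta_r\le2\omega^2$. Consequently,
\begin{equation}\label{eq-Lambda}
  \int_0^\infty\Lambda(u)\,du
  =\sum_r2^r\beta_r\int_0^4\ln(1+8/s)\,ds\le C\omega^2 .
\end{equation}
For $v_1,\dots,v_n\in A$ and $\tau>0$, define
\begin{equation}\label{eq-ai}
  C_i=\tau I+\sum_{l\le i}v_lv_l^\top,\qquad
  a_i=\la v_i,C_{i-1}^{-1}v_i\ra .
\end{equation}
Then $\det C_i=(1+a_i)\det C_{i-1}$ and
$C_{i-1}^{-1}v_i=(1+a_i)C_i^{-1}v_i$.

\begin{lemma}\label{lem-count}
For $\eta\in(0,1]$,
$$T(\eta):=\sum_{i:\,a_i>\eta}\ln(1+a_i)\le12\,\Lambda(\eta\tau).$$
In particular, for $p\in\{1,2\}$,
\begin{equation}\label{eq-count}
  \sum_{i=1}^n\min\{1,a_i\}^p\ln(1+a_i)
  \le12p\int_0^1\eta^{p-1}\Lambda(\eta\tau)\,d\eta .
\end{equation}
\end{lemma}

\begin{proof}
Write $T=T(\eta)$ and $u=\eta\tau$, and let $q$ be the number of indices
with $a_i>\eta$. From $\ln(1+\eta)\ge\eta/2$ we get $q/\tau\le2T/u$.
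Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of
$\sum_{i:\,a_i>\eta}v_iv_i^\top$, continued by zeros. Deleting the other
vectors from the sequence can only increase the remaining $a_i$. Hence
$$T\le\sum_{i\ge1}\ln(1+\mu_i/\tau).$$
By (\ref{eq-tail}), $\sum_{i\ge2^r}\mu_i/\tau\le2T\beta_r/u$ for every
$r\ge0$. Let $R\ge0$ be the smallest integer with $\beta_R\le u/4$. The
indices $i\ge2^R$ contribute at most $T/2$. Using concavity of the
logarithm on each block $2^r\le i<2^{r+1}$, we obtain
$$\frac T2\le\sum_{r<R}2^r\ln\Big(1+\frac{2T\beta_r}{2^ru}\Big).$$
Apply $\ln(1+xy)\le x+\ln(1+y)$ with $x=2^{-R}T/4$ and
$y=2^{R-r}\cdot8\beta_r/u$. The terms $x$ add up to at most $T/4$, so
$$\frac T4\le\ln2\sum_{r<R}2^r(R-r)+\Lambda(u)\le3\Lambda(u).$$
The last step uses $\sum_{r<R}2^r(R-r)\le2\sum_{r<R}2^r$ and
$8\beta_r/u>2$ for $r<R$. Finally, the left side of (\ref{eq-count})
equals $\int_0^1p\eta^{p-1}T(\eta)\,d\eta$.
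\end{proof}

\subsection{Gaussian Approximation of Sums}\label{sub-sums}

Let $Z$ be a standard normal vector in $\R^D$ which is independent of
all other variables. $\KL(U\,\|\,V)$ denotes the relative entropy of the
law of $U$ with respect to the law of $V$.

\begin{lemma}\label{lem-transport}
If $S$ is a bounded random vector in $\R^D$ and $G\sim\Nor(0,\Sigma)$,
then
$$W_2(S,G)^2\le4\int_0^\infty
  \KL\big(S+\sqrt\tau Z\,\big\|\,G+\sqrt\tau Z\big)\,d\tau .$$
\end{lemma}

\begin{proof}
We may assume that the integral is finite. Let $B$ be an independent
Brownian motion, $\theta_t=tS+B_t$, and $m_t$ the conditional
expectation of $S$ given $(\theta_s)_{s\le t}$. By the innovation
theorem \citep[Chapter 7]{ls2001},
$\bar B_t=\theta_t-\int_0^tm_s\,ds$ is a Brownian motion in the
filtration of $\theta$. Put
$$\Gamma_t=\Sigma(I+t\Sigma)^{-1},\qquad
  \Delta_t=m_t-\Gamma_t\theta_t .$$
Note that $\dot\Gamma_t=-\Gamma_t^2$ and $0\le\Gamma_t\le I/t$.

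\emph{Part 1: the entropy.} The density of $\theta_t$ with respect to
$\Nor(0,tI)$ is $\ell_t(z)=\E\exp(\la z,S\ra-t|S|^2/2)$. Define
$\tilde\ell_t$ in the same way with $G$ in place of $S$. Both functions
solve the backward heat equation, and
$\nabla\ln\ell_t(\theta_t)=m_t$,
$\nabla\ln\tilde\ell_t(z)=\Gamma_tz$. It\^o's formula gives
$$d\ln\frac{\ell_t(\theta_t)}{\tilde\ell_t(\theta_t)}
  =\la\Delta_t,d\theta_t\ra
   -\tfrac12\big(|m_t|^2-|\Gamma_t\theta_t|^2\big)dt
  =\la\Delta_t,d\bar B_t\ra+\tfrac12|\Delta_t|^2dt .$$
Since $\theta_t/t$ has the law of $S+t^{-1/2}Z$, the relative entropy at
level $\tau$ equals $\frac12\int_0^{1/\tau}\E|\Delta_t|^2dt$. Therefore
\begin{equation}\label{eq-entropy}
  \int_0^\infty\KL\big(S+\sqrt\tau Z\,\big\|\,G+\sqrt\tau Z\big)\,d\tau
  =\frac12\int_0^\infty\E|\Delta_t|^2\,\frac{dt}t .
\end{equation}

\emph{Part 2: the coupling.} As $t\to\infty$, the martingale
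$G_t=\int_0^t\Gamma_s\,d\bar B_s$ converges in $L_2$ to a centered
Gaussian vector with covariance $\int_0^\infty\Gamma_s^2ds=\Sigma$.
Moreover, $m_t\to S$ in $L_2$ because $\theta_t/t\to S$. Thus the
martingale $M_t=m_t-G_t$ satisfies $W_2(S,G)^2\le\lim_t\E|M_t|^2$. From
$d(\Gamma_t\theta_t)=\Gamma_t\Delta_t\,dt+\Gamma_t\,d\bar B_t$ we get
$M_t=\Delta_t+F_t$, where $F_t=\int_0^t\Gamma_s\Delta_s\,ds$. Now
$$\E\la M_t,F_t\ra=\int_0^t\E\la M_s,\Gamma_s\Delta_s\ra\,ds,\qquad
  |F_t|^2=2\int_0^t\la F_s,\Gamma_s\Delta_s\ra\,ds .$$
Inserting this into $|M_t|^2=|\Delta_t|^2+2\la M_t,F_t\ra-|F_t|^2$
yields
$$\E|M_t|^2
  =\E|\Delta_t|^2+2\int_0^t\E\la\Delta_s,\Gamma_s\Delta_s\ra\,ds
  \le\E|\Delta_t|^2+2\int_0^\infty\E|\Delta_s|^2\,\frac{ds}s .$$
Finiteness of (\ref{eq-entropy}) forces
$\liminf_{t\to\infty}\E|\Delta_t|^2=0$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem-signs}
Let $v_1,\dots,v_n\in A$, let $\varepsilon_1,\dots,\varepsilon_n$ be
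independent uniform signs, and let $G\sim\Nor(0,\sum_iv_iv_i^\top)$.
Then $W_2(\sum_i\varepsilon_iv_i,G)\le C\omega$.
\end{lemma}

\begin{proof}
Fix $\tau>0$ and use the notation (\ref{eq-ai}). The matrix $C_i$ does
not depend on the order of the first $i$ vectors. So, choosing
$v_n,v_{n-1},\dots$ in turn, we can order the vectors such that
\begin{equation}\label{eq-order}
  \la v_l,C_i^{-1}v_l\ra\le\la v_i,C_i^{-1}v_i\ra=\frac{a_i}{1+a_i}
  \qquad\text{for all }l\le i\le n .
\end{equation}
The vector $R_i=\sqrt\tau Z+\sum_{l\le i}\varepsilon_lv_l$ is centered
with covariance $C_i$. The difference of the differential entropies of
$R_i$ and $R_{i-1}$ is the mutual information
$\mathcal I(\varepsilon_i;R_i)$. Hence
\begin{equation}\label{eq-chain}
  \KL\big(R_n\,\big\|\,G+\sqrt\tau Z\big)
  =\sum_{i=1}^n\Big[\tfrac12\ln(1+a_i)
                    -\mathcal I(\varepsilon_i;R_i)\Big].
\end{equation}
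Every term is at most $\frac12\ln(1+a_i)$. We show that it is at most
$3a_i^3$ if $a:=a_i\le1$.

The variable $V=\la C_{i-1}^{-1}v_i,R_i\ra$ is the sum of a centered
normal variable and of $\sum_{l\le i}c_l\varepsilon_l$, where
$c_l=(1+a)\la C_i^{-1}v_i,v_l\ra$. We have $c_i=a$, and $|c_l|\le a$ by
(\ref{eq-order}) and the Cauchy--Schwarz inequality. With
$s=\E V^2=a+a^2$, it follows that
$$\E V^4=3s^2-2\sum_{l\le i}c_l^4\ge3s^2-2a^2s\ge3a^2,\qquad
  \E V^6\le15s^3\le120a^3 .$$
The conditional entropy of $\varepsilon_i$ given $R_i$ is at most the
cross entropy of the probabilities $e^{\pm V}/(2\cosh V)$. Together with
$\ln\cosh v\le v^2/2-v^4/12+v^6/45$, valid for all $v\in\R$, this gives
$$\mathcal I(\varepsilon_i;R_i)\ge\E(\varepsilon_iV)-\E\ln\cosh V
  \ge\frac a2-\frac{a^2}4-\frac{8a^3}3 .$$
Since $\frac12\ln(1+a)\le a/2-a^2/4+a^3/6$, the bound $3a^3$ follows.

Thus every term of (\ref{eq-chain}) is at most
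$5\min\{1,a_i\}^2\ln(1+a_i)$. By (\ref{eq-count}), the relative entropy
is at most $120\int_0^1\eta\Lambda(\eta\tau)\,d\eta$, a bound which no
longer involves the ordering. Its integral over $\tau$ is
$120\int_0^\infty\Lambda(u)\,du$. Now apply (\ref{eq-Lambda}) and Lemma
\ref{lem-transport}.
\end{proof}

\begin{lemma}\label{lem-cov}
Let $\delta_1,\delta_2,\dots$ be i.i.d.\ with values in $A$, and put
$\Sigma=\E\delta_1\delta_1^\top$ and
$\hat\Sigma=n^{-1}\sum_{i\le n}\delta_i\delta_i^\top$. Then
$$n\,\E\,W_2\big(\Nor(0,\hat\Sigma),\Nor(0,\Sigma)\big)^2
  \le C\omega^2 .$$
\end{lemma}

\begin{proof}
By passing to the range of $\Sigma$, we may assume that $\Sigma$ is
diagonal with entries $s_j>0$. Let $\delta^{(j)}$ be the coordinates of
$\delta_1$.

\emph{Part 1.} The positive semidefinite matrix
$T=\Sigma^{-1/2}(\Sigma^{1/2}\hat\Sigma\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$
satisfies $T\Sigma T=\hat\Sigma$. So the squared distance is at most
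$z=\tr(\Sigma(T-I)^2)$. For the symmetric matrix $U=(T-I)(T+I)^{-1}$,
$$\tr\big((\hat\Sigma-\Sigma)U\big)=\tr\big(\Sigma(T^2-I)U\big)=z,
  \qquad\sum_{j,l}\frac{s_j+s_l}2U_{jl}^2=\tr(\Sigma U^2)\le z .$$
The Cauchy--Schwarz inequality gives
$z\le\sum_{j,l}2(\hat\Sigma-\Sigma)_{jl}^2/(s_j+s_l)$. Since
$2/(s_j+s_l)\le\int_0^\infty(1+ts_j)^{-1}(1+ts_l)^{-1}dt$, we obtain
\begin{equation}\label{eq-bures}
  n\,\E z\le\sum_{j,l}\frac{2\,\E(\delta^{(j)}\delta^{(l)})^2}{s_j+s_l}
  \le\int_0^\infty\E\la\delta_1,(I+t\Sigma)^{-1}\delta_1\ra^2\,dt .
\end{equation}

\emph{Part 2.} Let $a_i$, $i\in\N$, be given by (\ref{eq-ai}) with
$v_i=\delta_i$, and put $\psi(a)=\min\{1,a\}\ln(1+a)$. Inequality
(\ref{eq-count}) with $p=1$ holds for sequences of any length. Together
with (\ref{eq-Lambda}), it gives
$$\int_0^\infty\tau^2\,\E\psi(a_{\lceil t\tau\rceil})\,dt
  =\tau\sum_{i\ge1}\E\psi(a_i)\le C\omega^2\qquad\forall\,\tau>0 .$$
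Fix $t>0$ and let $\tau\to\infty$. The variables
$\tau a_{\lceil t\tau\rceil}$ are bounded by $w_0(A)^2$. By the law of
large numbers, they converge in distribution to
$\la\delta_1,(I+t\Sigma)^{-1}\delta_1\ra$. Also,
$\tau^2\psi(x/\tau)\to x^2$ uniformly on bounded subsets of
$[0,\infty)$. By Fatou's lemma, the right side of (\ref{eq-bures}) is at
most $C\omega^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sums}]
We may assume that $A$ is closed and absolutely convex. Let $\Sigma$ be
the covariance of $\xi_1$, and put $S_n=\sum_{i\le n}(\xi_i-\E\xi_i)$
and $e(n)=W_2(S_n,\sqrt n\,G)$.

First let $A\subset\R^D$. Take independent copies $\xi_i'$ and
independent uniform signs $\varepsilon_i$, and put
$\delta_i=(\xi_i-\xi_i')/2\in A$. The vectors
$(\xi_i+\xi_i')/2+\varepsilon_i\delta_i$ are i.i.d.\ copies of $\xi_1$.
Hence $S_n$ has the law of
$$\tfrac12\tilde S+\sum_{i\le n}\varepsilon_i\delta_i,
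  \qquad\text{where}\quad
  \tilde S=\sum_{i\le n}(\xi_i+\xi_i'-2\E\xi_1)$$
has the law of $S_{2n}$. Note that $\E\delta_1\delta_1^\top=\Sigma/2$,
and let $G'\sim\Nor(0,n\Sigma/2)$ be independent of $\tilde S$.
Condition on all $\xi_i$ and $\xi_i'$. By Lemmas \ref{lem-signs} and
\ref{lem-cov}, the squared $W_2$-distance between the conditional law of
$\sum_i\varepsilon_i\delta_i$ and the law of $G'$ has expectation at
most $C\omega^2$. As $W_2^2$ is jointly convex under mixing
\citep[Theorem 4.8]{villani2009}, it follows that
$W_2(S_n,\frac12\tilde S+G')\le C\omega$. Replacing $\tilde S$ by an
$\Nor(0,2n\Sigma)$ vector independent of $G'$ costs at most $e(2n)/2$
and produces the law $\Nor(0,n\Sigma)$. Therefore
$$e(n)\le C\omega+\tfrac12e(2n)\qquad\forall\,n\in\N .$$
Since $e(n)\le2w_0(A)\sqrt n$, we have $2^{-r}e(2^rn)\to0$ as
$r\to\infty$. Iteration gives $e(n)\le2C\omega$.

In general, fix $n$ and $w>w_n(A)$. Let $\Pi$ be the orthogonal
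projection onto a subspace of dimension at most $n$ such that
$\|v-\Pi v\|\le w$ on $A$. The widths of $\Pi A$ are at most $w_j(A)$
and vanish for $j\ge n$. Both $(I-\Pi)S_n$ and $\sqrt n(I-\Pi)G$ have
second moment at most $nw^2$. Hence
$$e(n)\le C\Big(\sum_{j<n}w_j(A)^2\Big)^{1/2}+2\sqrt n\,w .$$
Let $w\downarrow w_n(A)$ and use $nw_n(A)^2\le\sum_{j<n}w_j(A)^2$.
\end{proof}

\subsection{Skewness in Many Directions}

In this subsection, (L2) is assumed, and Gaussian laws may have any mean
and any covariance.

\begin{lemma}\label{lem-skew}
For all $B,c_0>0$ there is a $c>0$ with the following property. Let
$\zeta_1,\dots,\zeta_n$ be i.i.d.\ centered real variables with variance
$s^2$ such that
$$|\zeta_1|\le B,\qquad|\E\zeta_1^3|\ge c_0s^2,\qquad ns^2\ge c_0 .$$
Then $T=\sum_i\zeta_i$ satisfies $W_1(T,G)\ge c$ for every normal
variable $G$.
\end{lemma}

\begin{proof}
Let $\theta=\epsilon(ns^2)^{-1/2}\le\epsilon c_0^{-1/2}$ and
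$\phi=\E e^{\mathrm i\theta\zeta_1}$. If $\epsilon\in(0,1]$ is small
enough in terms of $B$ and $c_0$, then the Taylor expansions of cosine
and sine give
$$\operatorname{Re}\phi\ge1-\frac{\epsilon^2}{2n},\qquad
  \frac{c_0\epsilon^2\theta}{12n}\le|\operatorname{Im}\phi|
  \le\frac{B\epsilon^2\theta}{6n}\le\frac1{2n}.$$
Hence $|\phi|^n\ge1/2$ and
$|\operatorname{Im}\phi|\le|\arg\phi|\le2|\operatorname{Im}\phi|\le1/n$.
Consequently,
$$|\E\sin(\theta T)|=|\phi|^n\,|\sin(n\arg\phi)|
  \ge c_0\epsilon^2\theta/48 .$$
On the other hand, $G$ is symmetric about its mean, so that
$|\E\sin(\theta G)|\le\theta|\E G|\le\theta W_1(T,G)$. This implies
$|\E\sin(\theta T)|\le2\theta W_1(T,G)$.
\end{proof}

Choose $x_0,x_1,\dots\in\X$ successively such that $\Phi(x_j)$ has
maximal distance from the span of $\Phi(x_0),\dots,\Phi(x_{j-1})$, and
call this distance $g_j$. Then $g_0\ge g_1\ge\dots$ and $g_j\ge w_j$.
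Let $P_0$ be the distribution on $\{(x_0,y_-),(x_0,y_+)\}$ with
$\int L'(y,0)\,dP_0=0$. For $1\le J\le n$, put
$$\Theta(J,n)=\sum_{J\le j\le2\sqrt{Jn}}g_j^2 .$$

\begin{proposition}\label{prop-lower}
Let $\dim H=\infty$. There are constants $c,C>0$ and distributions
$P_J$, $J\in\N$, with the following property. If $n\ge J$ and
$Jg_J^2\le2\Theta(J,n)$, then, under $P_J$,
$$\sqrt n\,W_1(\HH_n,\GG)\ge c\,\Theta(J,n)^{1/2}-C$$
for every Gaussian random element $\GG$ of $H$.
\end{proposition}

\begin{proof}
All $g_j$ are positive. Let $e_0,e_1,\dots$ be the Gram--Schmidt
orthonormalization of $\Phi(x_0),\Phi(x_1),\dots$, and put
$c_{jl}=\la\Phi(x_l),e_j\ra_H/g_j$. Then $c_{jj}=1$, $c_{jl}=0$ for
$l<j$, and, by maximality of $g_i$,
\begin{equation}\label{eq-greedy}
  \sum_{j\ge i}g_j^2c_{jl}^2\le g_i^2\qquad\forall\,i,l .
\end{equation}
In particular, $|c_{jl}|\le1$. Write $N=\lfloor2\sqrt{Jn}\rfloor$ and
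$\Theta=\Theta(J,n)$.

\emph{Part 1: the masses.} For $j\ge J$, define
$$p_j=\frac J{j(j+1)},\qquad q_j=\sum_{l\ge j}p_lc_{jl}^2 .$$
For $i\ge J$, we have $\sum_{l\ge i}p_l=J/i$, and so (\ref{eq-greedy})
gives $\sum_{j\ge i}g_j^2q_j\le g_i^2J/i$. Since
$1/p_j=J+1+\sum_{i=J+1}^j2i/J$, it follows that
$$\sum_{j=J}^Ng_j^2\,\frac{q_j}{p_j}
  \le(J+1)g_J^2+2\sum_{i=J+1}^Ng_i^2\le4\Theta .$$
By Markov's inequality, the set
$\mathcal J=\{j:J\le j\le N,\ q_j\le8p_j\}$ satisfies
\begin{equation}\label{eq-good}
  \sum_{j\in\mathcal J}g_j^2\ge\Theta/2 .
\end{equation}
Moreover, $np_j\ge nJ/(2N^2)\ge1/8$ for $j\in\mathcal J$.

\emph{Part 2: the labels.} Let
$\gamma=\min\{|L'(y_-,0)|,|L'(y_+,0)|\}$. There are labels
$y_l\in\{y_-,y_+\}$, $l\ge J$, such that
\begin{equation}\label{eq-labels}
  \Big|\sum_{l\ge j}p_l\,L'(y_l,0)^3c_{jl}^3\Big|\ge\gamma^3p_j
  \qquad\forall\,j\ge J .
\end{equation}
To see this, first truncate the sums at $l=M$. Choose
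$y_M,y_{M-1},\dots,y_J$ in turn, each time giving the term $l=j$ the
sign of the sum of the later terms. Then let $M\to\infty$ along a
subsequence on which every label is eventually constant, and use
dominated convergence.

Define
$$P_J=(1-\eta)P_0+\eta\sum_{l\ge J}p_l\,\delta_{(x_l,y_l)},$$
where $\eta\in(0,1)$ will depend only on $L$, $\lambda_0$ and $\kappa$.
By (\ref{eq-monotone}) at the point $0$, the function
$f=f_{P_J,\lambda_0}$ satisfies $\|f\|_H\le C\eta$. Hence
$u_l=L'(y_l,f(x_l))$ satisfies $|u_l^3-L'(y_l,0)^3|\le C\eta$.

\emph{Part 3: one direction.} Let $j\in\mathcal J$ and
$\zeta=\la\xi_1,e_j\ra_H/g_j$. This variable equals $u_lc_{jl}$ at
$(x_l,y_l)$, and it vanishes on the support of $P_0$ because $j\ge1$.
Thus $|\zeta|\le b$, $|\E\zeta|\le\eta b$ and
$\E\zeta^2\le\eta b^2q_j$. By (\ref{eq-labels}), we also have
$|\E\zeta^3|\ge\eta\gamma^3p_j-C\eta^2q_j$. Centering changes the third
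moment by at most $5|\E\zeta|\,\E\zeta^2\le C\eta^2q_j$. As
$q_j\le8p_j$, we can fix $\eta$ so small that
$$|\E(\zeta-\E\zeta)^3|\ge\eta\gamma^3p_j/2 .$$
The variance of $\zeta$ is at most $8\eta b^2p_j$. Since
$|\zeta-\E\zeta|\le2b$, it is at least
$\eta\gamma^3p_j/(4b)\ge c/n$. So Lemma \ref{lem-skew} applies, with
constants independent of $j$, $J$ and $n$. For every Gaussian $G$ in $H$
and every coupling of $G$ with the sum $S_n$ of Lemma \ref{lem-linear},
it yields
$$\E|\la S_n-G,e_j\ra_H|\ge cg_j\qquad\forall\,j\in\mathcal J .$$

\emph{Part 4: all directions.} By (\ref{eq-good}) and the
Cauchy--Schwarz inequality,
$$\frac{c\,\Theta}2
  \le\E\sum_{j\in\mathcal J}g_j|\la S_n-G,e_j\ra_H|
  \le\Theta^{1/2}\,\E\|S_n-G\|_H .$$
Hence $W_1(S_n,G)\ge c\,\Theta^{1/2}/2$. Finally, Lemma
\ref{lem-linear} gives
$$\sqrt n\,W_1(\HH_n,\GG)
  \ge\|K_{P_J}\|^{-1}\,W_1\big(S_n,-\sqrt n\,K_{P_J}\GG\big)-C,$$
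and (\ref{eq-Kbounds}) completes the proof.
\end{proof}

\subsection{Widths of Differentiable Kernels}

\begin{lemma}\label{lem-taylor}
Let $k$ be the restriction of an $m$ times continuously differentiable
kernel $\tilde k$ on $\R^d$ to a compact set $\X$. Then
$w_j=O(j^{-m/d})$.
\end{lemma}

\begin{proof}
Let $\tilde H$ be the RKHS of $\tilde k$, and fix a cube containing
$\X$. By \citet[Corollary 4.36]{sc2008}, every $f\in\tilde H$ is $m$
times continuously differentiable, with
$|\partial^\alpha f|\le C\|f\|_{\tilde H}$ on the cube for
$|\alpha|\le m$. Divide the cube into $M^d$ equal subcubes. Let $E$ be
spanned by the representers of the functionals
$f\mapsto\partial^\alpha f(z)$, where $|\alpha|<m$ and $z$ is the center
of a subcube. Then $\dim E\le CM^d$, and Taylor's formula shows that
$\dist(\tilde k(\cdot,x),E)\le CM^{-m}$ for all $x\in\X$.
\end{proof}

\begin{proposition}\label{prop-critical}
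Let $d=2m$. There is an $m$ times continuously differentiable kernel on
$\R^d$ whose restriction to $[0,1]^d$ satisfies $\sum_jw_j^2=\infty$.
\end{proposition}

\begin{proof}
For a smooth map $F$ from $\R^d$ into a Euclidean space, put
$$\mathcal E[F](x)=\sum_{|\alpha|=m}|\partial^\alpha F(x)|^2,\qquad
  w_j(F)=w_j\big(F([0,1]^d)\big).$$
Fix a smooth function $\chi$ with compact support in $(-1/2,1/2)^d$
which equals $1$ on $[-1/4,1/4]^d$. Constants in this proof depend only
on $\chi$. Let $M\ge4$ be even.

\emph{Part 1: one peak.} Define
$\varphi(x)=\beta\,(\chi(2^ix))_{i=0}^{M-1}\in\R^M$, where $\beta>0$ is
so small that $\mathcal E[\varphi]\le1$. Because $d=2m$, the integral
$\int\mathcal E[\chi(2^i\cdot)]$ does not depend on $i$. Hence
$$\epsilon:=\int\mathcal E[\varphi]=\beta^2M\int\mathcal E[\chi]>0 .$$
At the point $(2^{-l-1},0,\dots,0)$, $1\le l\le M$, the first $l$
coordinates of $\varphi$ equal $\beta$ and the others vanish. These $M$
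values form $\beta$ times the triangular matrix of ones. The singular
values of that triangular matrix are
\begin{equation}\label{eq-singular}
  \Big(2\sin\frac{(2i-1)\pi}{4M+2}\Big)^{-1}\ge\frac M{\pi i},
  \qquad i=1,\dots,M .
\end{equation}

\emph{Part 2: one layer.} Take $N$ cubes of a grid of mesh $h$ in
$[0,1]^d$, with centers $z_1,\dots,z_N$, and put
$$F(x)=\big(h^m\varphi((x-z_s)/h)\big)_{s=1}^N\in\R^{NM}.$$
Then $\mathcal E[F]$ is at most $1$, vanishes outside the cubes, and has
integral $Nh^d\epsilon$. By Part 1, there are $NM$ values of $F$ which
form a block diagonal matrix with $N$ equal triangular blocks. For
$l\le M/2$ and $j\le lN$, (\ref{eq-tail}) and (\ref{eq-singular}) give
$$w_j(F)^2\ge\frac1{NM}\,Nh^{d}\beta^2\sum_{i=l+1}^{2l}
  \frac{M^2}{\pi^2i^2}\ge\frac{h^d\beta^2M}{4\pi^2l}.$$
Summing over $(l-1)N<j\le lN$ and $l=2,\dots,M/2$, we obtain
\begin{equation}\label{eq-layer}
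  \sum_{N<j\le NM}w_j(F)^2\ge c\ln M\int\mathcal E[F].
\end{equation}

\emph{Part 3: many layers.} We construct layers $F_1,F_2,\dots$ with
$N_1,N_2,\dots$ cubes. Put
$\mathcal E_r=\sum_{i\le r}\mathcal E[F_i]$, with $\mathcal E_0=0$ and
$N_0=1$. As long as $\int\mathcal E_r\le1/2$, the open set
$\{x\in(0,1)^d:\mathcal E_r(x)<1\}$ has volume at least $1/2$. For a
sufficiently fine grid, the cubes contained in this set have total
volume at least $1/4$, and their number $N_{r+1}$ is at least $MN_r$.
Build $F_{r+1}$ on these cubes. Then $\mathcal E_{r+1}\le2$ everywhere,
and $\int\mathcal E_{r+1}\ge\int\mathcal E_r+\epsilon/4$. So, after
finitely many steps, $\int\mathcal E_r>1/2$.

Put $F^{(M)}=(F_1,\dots,F_r)$. Each layer is an orthogonal projection of
$F^{(M)}$, and the index ranges in (\ref{eq-layer}) are disjoint for
different layers. Therefore
$$\mathcal E[F^{(M)}]\le2,\qquad
  \sum_jw_j(F^{(M)})^2\ge\tfrac c2\ln M .$$
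As $F^{(M)}$ is supported in the unit cube, integration along a
coordinate axis shows that all its partial derivatives of order at most
$m$ have norm at most $\sqrt2$.

\emph{Part 4: the kernel.} Choose even numbers $M_q$ with
$\ln M_q\ge8^q$, and define
$$k(x,x')=\sum_{q\ge1}4^{-q}\,
  \big\la F^{(M_q)}(x),F^{(M_q)}(x')\big\ra .$$
The series may be differentiated up to $m$ times in each variable, with
uniform convergence. Each $2^{-q}F^{(M_q)}$ is an orthogonal projection
of a feature map of $k$. Hence $\sum_jw_j^2\ge c\,2^{q-1}$ for every
$q$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
The $\xi_i$ of (\ref{eq-K}) take values in
$\{t\Phi(x):|t|\le b,\ x\in\X\}$, a set with widths $bw_j$. Lemma
\ref{lem-linear}, (\ref{eq-Kbounds}) and Theorem \ref{thm-sums} give
$W_2(\HH_n,\HH_P)\le Cn^{-1/2}+C\rho_n$. Since
$\rho_n\ge\kappa n^{-1/2}$, this proves (\ref{eq-upper}).

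For (\ref{eq-lower}), put $U_n=\sqrt n\,\sup_PW_1(\HH_n,\HH_P)$. Under
$P_0$, the variable $\HH_n(x_0)$ is a function of a binomial count. By
Chebyshev's inequality, it lies in a set of at most $3\sqrt n$ points
with probability at least $3/4$. The limit $\HH_{P_0}(x_0)$ is a
nondegenerate normal variable. For small $c>0$, it lies within distance
$c/\sqrt n$ of that set with probability at most $1/4$. Thus, under any
coupling, the two variables differ by at least $c/\sqrt n$ with
probability at least $1/2$. This shows
\begin{equation}\label{eq-trivial}
  \inf_nU_n>0,
\end{equation}
which proves the first inequality of (\ref{eq-lower}) if
$\dim H<\infty$.

Let $\dim H=\infty$, and let $J\in\{1,\dots,n\}$ maximize
$\Theta(\cdot,n)$. For every $i\le n$, the sum
$\Theta(\lceil i/2\rceil,n)$ contains all terms with
$\lceil i/2\rceil\le j\le i$. Hence
\begin{equation}\label{eq-window}
  ig_i^2\le2\Theta(\lceil i/2\rceil,n)\le2\Theta(J,n).
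\end{equation}
Taking $i=J$ shows that Proposition \ref{prop-lower} applies, and so
$U_n\ge c\,\Theta(J,n)^{1/2}-C$. Together with (\ref{eq-trivial}) and
$g_j\ge w_j$, this yields $U_n\ge c\sqrt n\,\lrho_n$.

The argument for (\ref{eq-window}), applied to $w_j$ with $i=n$, gives
$w_n^2\le2\lrho_n^2$. Finally, put $J_0=1$ and
$J_{r+1}=\lfloor2\sqrt{J_rn}\rfloor+1$. Then
$4n/J_{r+1}\le(4n/J_r)^{1/2}$. As long as $J_r\le n$, we therefore have
$4\le(4n)^{2^{-r}}$, that is, $r+1\le\log_2\log_2(4n)$. So
$\{1,\dots,n\}$ is covered by at most $\log_2\log_2(4n)$ of the ranges
in the definition of $\lrho_n$, and
$\rho_n^2\le\lrho_n^2\log_2\log_2(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-char}]
By (\ref{eq-upper}), (i) implies (ii), and (ii) implies (iii) with
$\GG_n=\HH_P$. Suppose that (i) fails. Then $\dim H=\infty$, and for
$J=1$ the hypothesis of Proposition \ref{prop-lower} holds for every
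$n$. Under the fixed distribution $P_1$, any Gaussian $\GG_n$ therefore
satisfy
$$\sqrt n\,W_1(\HH_n,\GG_n)
  \ge c\Big(\sum_{1\le j\le2\sqrt n}w_j^2\Big)^{1/2}-C
  \;\longrightarrow\;\infty .$$
So (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-smooth}]
If $m>d/2$, then Lemma \ref{lem-taylor} gives (i). If $m\le d/2$, apply
the kernel of Proposition \ref{prop-critical} to the first $2m$
coordinates. This does not change the set of feature vectors, so (i)
fails. In both cases, Theorem \ref{thm-char} gives the assertion.
\end{proof}

\end{document}
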